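# On the necessity of the linearity condition in misspecified logistic, Poisson and Cox regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Logistic, Poisson and Cox regressions fitted with the wrong link recover the direction of the true coefficient vector when the covariates satisfy a linearity condition. We prove a converse that holds for each wrong link separately. The covariates are fixed in number and have all exponential moments. The truth is any one smooth increasing link or, under independent random censoring, any one linear transformation model with smooth errors. We show that the least false parameter inherits a linear constraint from the true parameter, for all coefficients and all intercepts or baselines, if and only if the model is correct or the covariates have linear regression on the combinations that the constraint allows. Hence a covariate distribution that always protects the adaptive lasso from false selection under one wrong link gives sign consistency under all of them. For logistic and Poisson regression with bounded covariates and an analytic true link, false selection occurs at almost every parameter value with a given support once it occurs at one. In that setting, outside a null set of parameter values, proportionality of the fitted coefficients to those of least squares implies that both are proportional to the truth.

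*Some key words:* Adaptive lasso; Elliptical symmetry; Least false parameter; Linearity condition; Link violation; Selection consistency; Transformation model.

## 1. INTRODUCTION

A penalized likelihood procedure applied to a wrong model selects the nonzero components of the least false parameter $\beta^*$, the limit of the unpenalized estimator (White, 1982; Lin & Wei, 1989). Lu et al. (2012) established this for the adaptive lasso of Zou (2006) in generalized linear and Cox models. Whether the selected variables are the right ones then depends on how $\beta^*$ is related to the true coefficient vector $\beta_0$. The two are proportional if $E(X\mid\beta_0^TX)$ is linear (Brillinger, 1983; Ruud, 1983; Li & Duan, 1989; Kosorok et al., 2004). Later work gave sufficient conditions for the support of $\beta^*$ to lie in that of $\beta_0$ (Bühlmann & van de Geer, 2015; Kubkowski & Mielniczuk, 2017; Kong et al., 2018) and allowed the dimension to grow (Kubkowski & Mielniczuk, 2019).

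Some such condition is needed if the true link may be chosen adversarially; see Duan & Li (1991) for a worst-case analysis of least squares. In an application, however, there is only one true link, and it is natural to hope that particular misspecifications are harmless for a wider class of covariate distributions. Kosorok et al. (2004) remark that their covariate condition may not be necessary. Lu et al. (2012) saw accurate selection when probit data with skewed covariates were fitted by logistic regression, and suggested that certain types of misspecification may allow consistent selection without linearity. They also found nearly constant coefficient ratios across five working links in data with categorical covariates.

We determine exactly when a given misspecification is harmless. Under the smoothness and moment conditions of §§2 and 3, the answer for logistic, Poisson and Cox regression does not depend on which wrong link holds. Recovering a direction at every intercept and signal strength requires the linearity condition. Avoiding false selection throughout a set of relevant covariates requires the other covariates to have linear regression on that set. In §4 we show, for bounded covariates and analytic links, that failures in generalized linear models occur almost everywhere, and that comparing coefficient ratios across two working links almost always reveals them.

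The difficulty with one fixed link is that a finite-dimensional family of equations must determine an arbitrary regression function, while the fitted curve itself depends on the covariate distribution. We start from an expansion for small effects, a device used by Gail et al. (1984), Solomon (1984) and Struthers & Kalbfleisch (1986). The first term in which nonlinearity of the covariates appears can be of any order, and it vanishes for links solving a nonlinear differential equation of that order. For generalized linear models we exclude these links using the next two terms and a moment inequality. For the Cox model we vary the baseline.

## 2. MISSPECIFIED LOGISTIC AND POISSON REGRESSION

Let $X$ be a $p$-dimensional covariate vector, with $p\ge2$ fixed, and suppose that
$$E(Y\mid X)=G(a+\beta_0^TX).$$
The working model has an intercept and mean function $\mu(\theta)=e^\theta/(1+e^\theta)$ or $\mu(\theta)=e^\theta$. Its least false parameter $(a^*,\beta^*)$ is the unique solution of
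$$E\big[(1,X^T)^T\{G(a+\beta_0^TX)-\mu(a^*+\beta^{*T}X)\}\big]=0. \tag{1}$$

The adaptive lasso estimator $\hat\beta$ maximizes the loglikelihood minus $\lambda_n\sum_j|\beta_j|/|\tilde\beta_j|^\gamma$, where $\tilde\beta$ is the unpenalized estimator. Let $n^{-1/2}\lambda_n\to0$ and $n^{(\gamma-1)/2}\lambda_n\to\infty$. Under their regularity conditions, Lu et al. (2012, Theorems 1 and 2) show that $\hat\beta$ is consistent for $\beta^*$ and vanishes at the zero components of $\beta^*$ with probability tending to one, both here and for the Cox model. Thus $\mathrm{pr}(\mathrm{sign}\,\hat\beta=\mathrm{sign}\,\beta^*)\to1$. Our theorems concern $\beta^*$, so they apply to any procedure with this property.

*Condition 1.* The vector $X$ has mean zero and nonsingular covariance matrix $\Sigma$, and $E\exp(c\|X\|)<\infty$ for every $c$.

*Condition 2.* The function $G$ maps $\mathbb R$ into the range of $\mu$, is infinitely differentiable, and has $G'>0$. Unless $X$ is bounded, $G$ and each of its derivatives grow at most exponentially.

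We call $G$ *equivalent* to $\mu$ if $G(u)=\mu(c_0+c_1u)$ for some constants, so that the working model is correct. For a linear subspace $\mathcal M$ of $\mathbb R^p$, let $X_{\mathcal M}=\{\beta^TX:\beta\in\mathcal M\}$. We say that $X$ is *linear over* $\mathcal M$ if $E(X\mid X_{\mathcal M})$ is a linear function of $X_{\mathcal M}$. We say that the fit *preserves* $\mathcal M$ if $\beta^*\in\mathcal M$ for all $a\in\mathbb R$ and all $\beta_0\in\mathcal M$, with $G$ held fixed. All proofs are in the Appendix.

**THEOREM 1.** *Assume Conditions 1 and 2. The logistic or Poisson fit preserves $\mathcal M$ if and only if $G$ is equivalent to $\mu$ or $X$ is linear over $\mathcal M$.*

The new assertion is necessity. For $\mathcal M=\{\beta:\beta_j=0\}$, it is a converse to a familiar double robustness property. An irrelevant exposure has least false coefficient zero if the link is right, or if the exposure has linear regression on the other covariates. No other combination of link and covariate distribution achieves this for all values of the remaining parameters.

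The form of $\mu$ matters. For least squares and a cubic $G$, the fit preserves $\mathcal M$ as soon as the residuals from the linear projection of $X$ on $X_{\mathcal M}$ are uncorrelated with cubic polynomials in $X_{\mathcal M}$. Theorem 1 says that logistic and Poisson regression have no such favourable links.

For $\mathcal A\subset\{1,\dots,p\}$, let $\mathcal M_{\mathcal A}$ be the space of vectors supported in $\mathcal A$, and write $X_{\mathcal A}=(X_j:j\in\mathcal A)$.

**COROLLARY 1.** *Assume Conditions 1 and 2, with $G$ not equivalent to $\mu$, and let $1\le m<p$. The following are equivalent.*

(a) *For this $G$, every $a$ and every $\beta_0$ with at most $m$ nonzero components, $\beta_j^*=0$ whenever $\beta_{0j}=0$.*

(b) *The regression $E(X\mid X_{\mathcal A})$ is linear whenever $|\mathcal A|\le m$.*

(c) *For every link satisfying Condition 2, every $a$ and every $\beta_0$ with at most $m$ nonzero components, $\mathrm{sign}\,\beta^*=\mathrm{sign}\,\beta_0$.*

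Property (b) holds for elliptically symmetric covariates, and also for independent covariates, whether continuous or discrete. Recovering the ratios of the coefficients requires more.

**COROLLARY 2.** *Assume Conditions 1 and 2, with $G$ not equivalent to $\mu$. For a given $\beta\ne0$, the vector $\beta^*$ is a multiple of $\beta$ for every $a$ and every multiple $\beta_0$ of $\beta$ if and only if $E(X\mid\beta^TX)$ is linear. This holds for all $\beta$ if and only if $X$ is elliptically symmetric.*

## 3. THE MISSPECIFIED COX MODEL

Suppose that the failure time follows a linear transformation model,
$$\mathrm{pr}(T>t\mid X)=S\{H(t)+\beta_0^TX\}.$$
Here $S$ is the survival function of the error. The baseline $H$ is continuous and strictly increasing on $(0,\tau]$, with $H(0+)=-\infty$. We observe $X$, $\min(T,C)$ and $\Delta=I(T\le C)$, and $\beta^*$ maximizes the limiting log partial likelihood.

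*Condition 3.* The function $S$ has bounded derivatives of every order on $\mathbb R$, with $S'<0$, $S(-\infty)=1$ and $S(\infty)=0$.

*Condition 4.* The censoring time $C\le\tau$ is independent of $(T,X)$. The function $\mathrm{pr}(C\ge t)$ is continuous and strictly decreasing on $[0,\tau]$, from 1 to a value $\pi>0$.

The Cox model is correct when
$$S(t)=\exp(-c_0e^{c_1t}),\qquad c_0,c_1>0. \tag{2}$$
Condition 3 allows normal and logistic errors. It also allows every frailty model, $S(t)=E\exp(-Qe^t)$ with $Q>0$. Such a model satisfies (2) only if $Q$ is degenerate or positive stable (Hougaard, 1986).

We say that the Cox fit preserves $\mathcal M$ if $\beta^*\in\mathcal M$ for all baselines $H$ and all $\beta_0\in\mathcal M$. The error and censoring distributions are held fixed.

**THEOREM 2.** *Assume Conditions 1, 3 and 4. The Cox fit preserves $\mathcal M$ if and only if (2) holds or $X$ is linear over $\mathcal M$. If (2) fails, Corollaries 1 and 2 hold for the Cox fit, with $S$, $H$ and Condition 3 in place of $G$, $a$ and Condition 2.*

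The covariate condition is the same in both theorems. For example, suppose that logistic regression has property (a) of Corollary 1 for probit data. Then, with the same covariates, Cox regression has property (c) for every frailty distribution.

## 4. TYPICAL PARAMETER VALUES

### 4.1. False selection and the comparison of links

Theorem 1 produces some parameter value at which the fit fails. For analytic links such values are typical, and the failure can be detected by fitting two working models. Write
$$g_r(u)=1-(1+re^u)^{-1/r},\qquad r>0,$$
for the family of binary links used in the data analysis of Lu et al. (2012). One part of the next result uses the light-tail condition
$$G(u)\to0,\qquad G^{(l)}(u)\,G(u)^{l-1}/G'(u)^l\to1\quad(u\to-\infty;\ l=2,3,\dots). \tag{3}$$
The probit link, the log-log link and all the $g_r$ satisfy (3).

**THEOREM 3.** *Assume Conditions 1 and 2, with $X$ bounded and $G$ real analytic. In* (i) *and* (ii), *the fit is logistic or Poisson and $G$ is not equivalent to $\mu$.*

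(i) *If $X$ is not linear over $\mathcal M$, then $\beta^*\notin\mathcal M$ for Lebesgue almost every $(a,\beta_0)\in\mathbb R\times\mathcal M$.*

(ii) *Let $Z_j=(\Sigma^{-1}X)_j$. For almost every $(a,\beta_0)\in\mathbb R\times\mathcal M_{\mathcal A}$, the support of $\beta^*$ contains $\mathcal A$, together with every $j\notin\mathcal A$ such that $E(Z_jX_iX_l)\ne0$ for some $i,l\in\mathcal A$.*

(iii) *Let $\beta^{*(1)}$ and $\beta^{*(2)}$ be the least false slope vectors of least squares and of logistic or Poisson regression. Alternatively, for a binary response with $0<G<1$ satisfying (3), let them be those of maximum likelihood with two different links $g_r$. Fix $\beta\ne0$ and put $\beta_0=c\beta$.*

- *If $E(X\mid\beta^TX)$ is linear, both vectors are positive multiples of $\beta_0$ for all $a$ and all $c\ne0$.*
- *Otherwise, for almost every $(a,c)\in\mathbb R^2$, they are not proportional to each other.*

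Part (iii) justifies a check in the spirit of Hausman (1978): accept the selected model only if the angle between the two unpenalized slope estimates is less than $n^{-1/4}$. Suppose that these estimates are root-$n$ consistent, as they are under the conditions of White (1982). Then, outside the null set in (iii), the probability of accepting a wrong model tends to zero. Under the linearity condition the probability of acceptance tends to one. The check is conservative, since selection can be correct when the ratios are not.

The null sets cannot be removed. Let $U$ be bounded and symmetric with $U^2$ nonconstant, and let $X=(U,U^2-EU^2)^T$. Take the probit link with $a=0$ and $\beta_0=(c,0)^T$. The residual curves from the logistic and least squares fits on $U$ alone are odd. Both full fits therefore give the second covariate coefficient zero, although linearity fails.

### 4.2. The skewed designs of Lu et al.

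Lu et al. (2012) fitted logistic regression to probit data with $\mathcal A=\{1,2,5\}$ and covariates $X_j=QE_j$. The $E_j$ are independent standard exponential variables, and $Q$ is either 1 or a further standard exponential variable. These covariates do not have all exponential moments. However, for this pair of links the function $s$ defined in the Appendix has bounded derivatives. Lemmas A1 and A2 then apply to the centred covariates with only finite moments, provided that the order $k$ in Lemma A2 is finite.

When $Q=1$ the covariates are independent, and Lemma A1 gives sign consistency. When $Q$ is exponential, put $U=X_1+X_2+X_5$. For $j\notin\mathcal A$, the residual of $X_j$ on $X_{\mathcal A}$ is $Z=X_j-1-(U-3)/5$, and
$$E(ZU^2)=72-24-(360-72)/5=-48/5.$$
Lemma A2 applies with $k=2$. The probit link is not equivalent to the logistic, so the constant $\kappa$ in that lemma is nonzero for some intercept. Hence false selection persists as $n\to\infty$ for some parameter values with support $\mathcal A$. Of the two designs, only the first gives consistent selection at all parameter values.

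## 5. REMARKS

The theorems describe limits and do not imply that the errors are large. By Lemma A2, true coefficients of size $\varepsilon$ produce spurious coefficients of size $O(\varepsilon^k)$, where $k\ge2$ depends only on the covariate distribution and the set of relevant variables. Accurate selection in moderate samples is thus compatible with eventual inconsistency.

Some cases remain open. The proof of Theorem 1 uses the canonical form of (1), so it does not cover a probit working model. It also needs the true link to be smooth and increasing. Theorem 2 does not cover censoring at a single fixed time, and we have not proved an analogue of Theorem 3 for the Cox model. The characterizations hold for every $p$, but we give no bounds that are uniform in $p$.

## APPENDIX

### *Score equations*

Consider first least squares, logistic regression, Poisson regression, or binary maximum likelihood with link $g_r$; the last is used only for bounded $X$. Let $F$ be the working mean function. The limiting objective is $E\,\ell\{G(a+\beta_0^TX),\,b_0+b^TX\}$, where
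$$\partial\ell(y,\theta)/\partial\theta=\{y-F(\theta)\}w(\theta).$$
Here $w=1$ in the first three cases and $w=F'/\{F(1-F)\}$ in the last.

In each case $\partial^2\ell/\partial\theta^2<0$. For $g_r$ this holds because $\log(1-g_r)$ has negative second derivative and $g_r$, having a log-concave density, is log-concave. For $y$ in the range of $F$, the function $\ell(y,\cdot)$ eventually decreases in both directions. By monotone convergence of the slopes, the objective eventually decreases along every ray. It therefore has a unique maximizer. Its gradient in $b$ is $E\{Xs(\beta_0^TX,b^TX)\}$, where
$$s(u,v)=\{G(a+u)-F(b_0+v)\}\,w(b_0+v).$$

For the Cox model, transform time by $H$, which leaves the partial likelihood unchanged. Put $t_1=H(\tau)$, $K(t)=\mathrm{pr}\{H(C)\ge t\}$, $f=-S'$ and $h=f/S$. Up to a constant, the limiting objective is
$$E(\Delta b^TX)-\int_{-\infty}^{t_1}\log E\{S(t+\beta_0^TX)e^{b^TX}\}\;K(t)\,Ef(t+\beta_0^TX)\,dt.$$
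It is strictly concave. Its limiting slope in a direction $d\ne0$ is at most $E(\Delta d^TX)-\mathrm{pr}(\Delta=1)\operatorname{ess\,sup}d^TX$. This is negative because $\mathrm{pr}(\Delta=1\mid X)>0$, so there is a unique maximizer. The gradient is again $E\{Xs(\beta_0^TX,b^TX)\}$, now with
$$s(u,v)=\int_{-\infty}^{t_1}K(t)\{f(t+u)-e^vS(t+u)h_b(t)\}\,dt,\qquad h_b(t)=\frac{Ef(t+\beta_0^TX)}{E\{S(t+\beta_0^TX)e^{b^TX}\}}. \tag{A1}$$
The integral of $K(t)f(t+u)$ equals $1-E\,S\{H(C)+u\}$.

In all five cases, $s$ is strictly increasing in $u$ and strictly decreasing in $v$. Unless stated otherwise, $b_0$ or $h_b$ is evaluated at the maximizer. Then, for every linear combination $Z$ of the covariates,
$$E\{Zs(\beta_0^TX,\beta^{*T}X)\}=0. \tag{A2}$$

Call such a $Z$ a *residual* if it is uncorrelated with $X_{\mathcal M}$. Linearity over $\mathcal M$ means that $E(Z\mid X_{\mathcal M})=0$ for every residual.

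Suppose that linearity fails. Let $k$ be the least integer such that $E\{Z(\beta^TX)^k\}\ne0$ for some residual $Z$ and some $\beta\in\mathcal M$. Such an integer exists: otherwise Condition 1 would give $E\{Z\exp(i\beta^TX)\}=0$ for all $\beta\in\mathcal M$, and hence $E(Z\mid X_{\mathcal M})=0$. We have $k\ge2$. By polarization, every residual is orthogonal to all polynomials in $X_{\mathcal M}$ of degree less than $k$.

### *Three lemmas*

The first two lemmas hold for all five working models. Part (i) of the first is the standard sufficiency argument; compare Li & Duan (1989, Theorem 2.1) and Kong et al. (2018, Theorem 1).

**LEMMA A1.** (i) *If $X$ is linear over $\mathcal M$ and $\beta_0\in\mathcal M$, then $\beta^*\in\mathcal M$. If in addition $\mathcal M$ is spanned by $\beta_0\neq0$, then $\beta^*$ is a positive multiple of $\beta_0$.*

(ii) *If $E(X\mid X_{\mathcal B})$ is linear for every subset $\mathcal B$ of the support $\mathcal A$ of $\beta_0$, then $\mathrm{sign}\,\beta^*=\mathrm{sign}\,\beta_0$.*

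*Proof.* (i) Maximize the objective subject to $b\in\mathcal M$. At the restricted maximizer, $s(\beta_0^TX,b^TX)$ is a function of $X_{\mathcal M}$, so it is orthogonal to every residual. The full gradient therefore vanishes, and $b=\beta^*$. Now suppose that $\beta^*=c\beta_0$ with $c\le0$. Then $s(u,cu)$ is strictly increasing, which contradicts (A2) with $Z=\beta_0^TX$.

(ii) By (i), $\beta^*$ is supported in $\mathcal A$. Let $j\in\mathcal A$, and suppose that $\beta_{0j}>0\ge\beta^*_j$. Then $s(\beta_0^Tx,\beta^{*T}x)$ is strictly increasing in $x_j$. The variable $Z=X_j-E(X_j\mid X_{\mathcal A\setminus\{j\}})$ is a nonzero linear combination of the covariates, and
$$E(Zs)=E\,\mathrm{cov}(X_j,s\mid X_{\mathcal A\setminus\{j\}})>0.$$
This contradicts (A2). The case $\beta_{0j}<0$ is symmetric. $\square$

**LEMMA A2.** *Suppose that $X$ is not linear over $\mathcal M$. Fix $a$ or $H$, take $\beta\in\mathcal M$, and put $U=\beta^TX$. Let $\beta^*_\varepsilon$ and $s_\varepsilon$ correspond to $\beta_0=\varepsilon\beta$. With derivatives evaluated at the origin, define*
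$$\alpha=-\partial_us_0/\partial_vs_0>0,\qquad \kappa=(\partial_u+\alpha\partial_v)^ks_0.$$
*Then, as $\varepsilon\to0$, $\beta^*_\varepsilon=\varepsilon\alpha\beta+o(\varepsilon)$, and for every residual $Z$,*
$$E(Z\beta_\varepsilon^{*T}X)=-\frac{\kappa\,E(ZU^k)}{k!\,\partial_vs_0}\,\varepsilon^k+o(\varepsilon^k). \tag{A3}$$

*Proof.* The concave objectives converge pointwise to the objective for $\varepsilon=0$. For the Cox model this uses two facts. First, $Ef(t+\varepsilon U)\to f(t)$ in $L^1$. Secondly, $E\{S(t+\varepsilon U)e^{b^TX}\}$ converges uniformly on $(-\infty,t_1]$ to a limit bounded away from zero.

The limiting objective has a unique maximizer, at which $b=0$. Hence the maximizers converge, and $\beta^*_\varepsilon\to0$. For the Cox model, $h_{\beta^*_\varepsilon}\to h$ in $L^1(-\infty,t_1]$.

It follows that each partial derivative of $s_\varepsilon$ at the origin converges to that of $s_0$. Each partial derivative is also bounded by $c\exp\{c(|u|+|v|)\}$ for some $c$, uniformly in small $\varepsilon$. If $X$ is bounded, only local bounds are needed. Taylor expansions may therefore be integrated.

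Since $EX=0$, equation (A2) gives
$$\varepsilon\beta\,\partial_us_\varepsilon+\beta^*_\varepsilon\,\partial_vs_\varepsilon=O(\varepsilon^2+\|\beta_\varepsilon^*\|^2),$$
which proves the first assertion.

Write $\beta_\varepsilon^{*T}X=\eta+\zeta$, with $\eta\in X_{\mathcal M}$ and $\zeta$ a residual. Then $\eta=\varepsilon\alpha U+o(\varepsilon)$, and
$$0=E\{Zs_\varepsilon(\varepsilon U,\eta)\}+\partial_vs_0\,E(Z\zeta)+o\{(E\zeta^2)^{1/2}\}.$$
In the Taylor expansion of the first term, all terms of degree less than $k$ have expectation zero. That term therefore equals $\varepsilon^k\kappa E(ZU^k)/k!+o(\varepsilon^k)$. Letting $Z$ run through a basis of the residuals gives $\zeta=O(\varepsilon^k)$, and (A3) follows. $\square$

For a smooth function $F$ with $F'>0$, define functions on the range of $F$ by
$$P_n^F\{F(u)\}=F^{(n)}(u)/F'(u)^n,\qquad \rho_F=P_2^F.$$
Differentiation gives
$$P_{n+1}^F=(P_n^F)'+n\rho_FP_n^F. \tag{A4}$$
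Also $\rho_F=(\log q_F)'$, where $q_F=F'\circ F^{-1}$. Hence $G$ is equivalent to $\mu$ exactly when $\delta=\rho_G-\rho_\mu$ vanishes on the interval $J=G(\mathbb R)$.

For the logistic and Poisson models, $\rho_\mu(y)$ equals $(1-2y)/\{y(1-y)\}$ and $1/y$ respectively. In both cases $P_n^\mu$ is a rational function without poles in the range of $\mu$, and $y^{n-1}P_n^\mu(y)\to1$ as $y\to0$.

**LEMMA A3.** *Let $G$ satisfy Condition 2, let $k\ge2$, and put $V=P_k^\mu$. Suppose that on $J$*
$$P_k^G=V,\qquad V\{A_1\delta'+A_2\delta(2\rho_\mu+\delta)\}+A_3V'\delta=0, \tag{A5}$$
*where $A_1,A_2,A_3$ are real constants and $(A_1,A_3)\ne(0,0)$. Then $\delta\equiv0$.*

*Proof.* For $k=2$ this is the first equation. Let $k\ge3$, and suppose that $\delta\not\equiv0$. By (A4), the first equation is an explicit differential equation of order $k-2$ for $\rho_G$, with analytic right-hand side. So $\delta$ is analytic on $J$, and its zeros are isolated.

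We study the lower endpoint $y_-=\inf J\ge0$. Put $x=y-y_-$ and $D=x\,d/dx$, and define
$$u_n=x^{n-1}P_n^G,\qquad p_n=x^{n-1}P_n^\mu,\qquad \omega=u_2-p_2=x\delta.$$
For $n\ge2$, $p_n$ is analytic at $x=0$. Its value there is 1 if $y_-=0$, and 0 otherwise. By (A4),
$$u_{n+1}=Du_n+(nu_2-n+1)u_n, \tag{A6}$$
and the $p_n$ satisfy the same recursion. By assumption, $u_k=p_k$.

Call a function *tame* if, as $x\downarrow0$, it has a finite limit and its images under $D,D^2,\dots$ all tend to zero. The tame functions form a ring that is closed under $D$ and contains the functions analytic at zero.

*Step 1. Near zero, $\omega$ does not vanish, $\chi=D\omega/\omega$ is tame, and either $\omega$ is tame or $|\omega|\to\infty$.*

Suppose that $A_1=0$. Then $A_3\neq0$, and since $V$ is not constant, (A5) forces $A_2\ne0$. Therefore $\omega=-2p_2-(A_3/A_2)DV/V$. This is analytic at zero and not identically zero, so the claim holds.

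Suppose that $A_1\ne0$, and put $B=A_2/A_1$. For small $x$, (A5) becomes
$$D\omega=\omega(\xi-B\omega),\qquad \xi=1-2Bp_2-(A_3/A_1)DV/V.$$
The function $\xi$ is analytic at zero; write $\xi_0=\xi(0)$. By uniqueness of solutions, $\omega$ has no zero for small $x$. If $B=0$, then $\omega$ is $x^{\xi_0}$ times an analytic function that is nonzero at the origin, and the claim holds.

If $B\ne0$, let $M$ be the analytic solution of $DM=(\xi-\xi_0)M$ with $M(0)=1$. As a function of $t=-\log x$, the ratio $N=M/\omega$ satisfies
$$dN/dt=\xi_0N-BM,\qquad M\to1\quad(t\to\infty).$$
By variation of constants, either $|N|\to\infty$, or $\xi_0\ne0$ and $N\to B/\xi_0$. So $\omega$ tends to $0$ or to $\xi_0/B$. In both cases $\chi=\xi-B\omega$ has a finite limit, and $D\omega=\omega\chi\to0$. Applying $D$ repeatedly to these two identities shows by induction that $\omega$ and $\chi$ are tame.

*Step 2. We have $y_-=0$ and $\omega\to0$.*

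By Step 1, $u_2$ has a limit $c\in[-\infty,\infty]$. Because $G$ is defined on the whole line, $\int dy/q_G(y)$ diverges at $y_-$. Since $D\log q_G=u_2$, a limit $c<1$ would make this integral converge. Hence $c\ge1$.

Suppose that $c=\infty$. Since $\chi$ is tame, $D^iu_2=O(u_2)$ for every $i$. By (A6), $u_k$ is a polynomial of degree $k-1$ in $u_2,Du_2,\dots$, whose only term of that degree is $(k-1)!\,u_2^{k-1}$. So $u_k\to\infty$, contradicting $u_k=p_k$.

Thus $c$ is finite and $u_2$ is tame. By (A6),
$$p_k(0)=\lim u_k=\prod_{n=1}^{k-1}\{1+n(c-1)\}\ge1.$$
This forces $y_-=0$ and $c=1$, and therefore $\omega\to0$.

*Step 3. Contradiction.*

Since $\omega\to0$, the limit $\sigma$ of $\chi=D\log|\omega|$ is nonnegative. Put $d_n=(u_n-p_n)/\omega$. Then $d_2=1$, and (A6) gives
$$d_{n+1}=Dd_n+(\chi+nu_2-n+1)d_n+np_n.$$
By induction every $d_n$ is tame, and the limits satisfy $\bar d_{n+1}=(\sigma+1)\bar d_n+n$. Hence $\bar d_k>0$. But $d_k\equiv0$. $\square$

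### *Proof of Theorem 1*

If $G(u)=\mu(c_0+c_1u)$, then $\beta^*=c_1\beta_0$. If $X$ is linear over $\mathcal M$, Lemma A1 applies.

Conversely, suppose that the fit preserves $\mathcal M$ and that $X$ is not linear over $\mathcal M$. We shall verify (A5).

Let the components of $W$ be an orthonormal basis of $X_{\mathcal M}$. Choose a residual $Z$ that attains the order $k$, and put
$$R_n(z)=E\{Z(z^TW)^n\}/n!.$$
Then $R_n\equiv0$ for $n<k$. After multiplying $Z$ by a nonzero constant, we may assume that the maximum of $R_k$ on the unit sphere is 1.

*Step 1. An identity between the links.*

For $F=G$ or $F=\mu$, consider the smooth map
$$(\theta,b)\mapsto(y,z)=\big(EF(\theta+b^TW),\ E\{WF(\theta+b^TW)\}\big).$$
It is injective, being the gradient of a strictly convex function. Its Jacobian at $(\theta,0)$ is $F'(\theta)I$. Hence $E\{ZF(\theta+b^TW)\}$ is a smooth function $\Psi_F(y,z)$ near $J\times\{0\}$.

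When $\beta_0$ and $\beta^*$ both lie in $\mathcal M$, equation (1) says that the true and fitted means have the same inner products with $1$, $W$ and $Z$. Therefore
$$\Psi_G(y,z)=\Psi_\mu(y,z)\quad\text{near }J\times\{0\}. \tag{A7}$$

*Step 2. Expansion in $z$.*

We drop $F$ from the notation. Put $y_0=F(\theta)$ and $t=F'(\theta)b$. Then
$$y=y_0+\tfrac12\rho(y_0)\|t\|^2+O(\|t\|^3),$$
$$z=t+\tfrac12\rho(y_0)E\{W(t^TW)^2\}+\tfrac16P_3(y_0)E\{W(t^TW)^3\}+O(\|t\|^4),$$
$$\Psi=\sum_{n=k}^{k+2}P_n(y_0)R_n(t)+O(\|t\|^{k+3}).$$
Define
$$v=E\{W(z^TW)^2\},\qquad \tilde v=E\{W(z^TW)(v^TW)\},\qquad v_3=E\{W(z^TW)^3\}.$$
Inverting at fixed $y$, with all coefficient functions now evaluated at $y$, gives
$$y_0=y-\tfrac12\rho\|z\|^2+O(\|z\|^3),\qquad t=z-\tfrac12\rho v+\tfrac12\rho^2\tilde v-\tfrac16P_3v_3+O(\|z\|^4).$$
The parts of $\Psi$ of degrees $k$, $k+1$ and $k+2$ in $z$ are therefore
$$\Psi_k=P_kR_k,\qquad \Psi_{k+1}=P_{k+1}R_{k+1}-\tfrac12\rho P_k\,v^T\nabla R_k,$$
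$$\begin{aligned}\Psi_{k+2}={}&P_{k+2}R_{k+2}-\tfrac12\rho P_{k+1}\,v^T\nabla R_{k+1}-\tfrac12\rho P_k'\|z\|^2R_k\\&+P_k\big\{(\tfrac12\rho^2\tilde v-\tfrac16P_3v_3)^T\nabla R_k+\tfrac18\rho^2\,v^T(\nabla^2R_k)v\big\}.\end{aligned}$$

The terms of degree $k$ in (A7) give $P_k^G=P_k^\mu=V$, the first equation of (A5). For either link, (A4) now gives
$$P_3=\rho'+2\rho^2,\qquad P_{k+1}=V'+k\rho V,$$
$$P_{k+2}=V''+(2k+1)\rho V'+k\rho'V+k(k+1)\rho^2V.$$
Substituting, we obtain
$$\Psi_{k+1}=V'R_{k+1}+\rho V\big(kR_{k+1}-\tfrac12v^T\nabla R_k\big), \tag{A8}$$
$$\Psi_{k+2}=V''R_{k+2}+V(A_1\rho'+A_2\rho^2)+A_3\rho V'. \tag{A9}$$
Here $A_1,A_2,A_3$ are polynomials in $z$ that depend on neither $y$ nor the link, and
$$A_1=kR_{k+2}-\tfrac16v_3^T\nabla R_k,$$
$$A_3=(2k+1)R_{k+2}-\tfrac12v^T\nabla R_{k+1}-\tfrac12\|z\|^2R_k.$$
Subtracting (A9) for the two links gives the second equation of (A5), for every $z$.

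*Step 3. The second equation is not vacuous.*

Suppose that $\delta\not\equiv0$. Since $V$ has finitely many zeros, (A7) and (A8) give the polynomial identity $2kR_{k+1}=v^T\nabla R_k$. The derivative of $v$ in the direction $v$ is $2\tilde v$, so
$$2k\,v^T\nabla R_{k+1}=v^T(\nabla^2R_k)v+2\tilde v^T\nabla R_k. \tag{A10}$$

Now take $z$ to be a unit vector with $R_k(z)=1$. The function $\|\cdot\|^k-R_k$ is nonnegative and vanishes at $z$. Hence $\nabla R_k=kz$ and $\nabla^2R_k\le k(k-1)I$ at this point. Since $\tilde v^Tz=\|v\|^2$, (A10) gives
$$v^T\nabla R_{k+1}\le\tfrac12(k+1)\|v\|^2.$$
Bessel's inequality for $(z^TW)^2$ and the orthonormal system $(1,W)$ gives
$$v_3^Tz=E(z^TW)^4\ge1+\|v\|^2.$$
If $A_1=0$ at this $z$, then $R_{k+2}=v_3^Tz/6$, and consequently
$$A_3\ge\frac{2k+1}{6}(1+\|v\|^2)-\frac{k+1}{4}\|v\|^2-\frac12=\frac{k-1}{12}(4+\|v\|^2)>0.$$
So $(A_1,A_3)\ne(0,0)$, and Lemma A3 contradicts $\delta\not\equiv0$. Therefore $G$ is equivalent to $\mu$. $\square$

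### *Proof of Corollaries 1 and 2*

In Corollary 1, (a) implies that the fit preserves $\mathcal M_{\mathcal A}$ whenever $|\mathcal A|\le m$, so Theorem 1 gives (b). Lemma A1(ii) shows that (b) implies (c), and (c) contains (a).

The first assertion of Corollary 2 is Theorem 1 for the line spanned by $\beta$. For the second we use the theorem of Eaton (1986): an integrable random vector $X_0$ is spherically symmetric if and only if $E(v^TX_0\mid u^TX_0)=0$ for all orthogonal $u\ne0$ and $v$. Apply it to $X_0=\Sigma^{-1/2}X$. $\square$

### *Proof of Theorem 2*

Under (2), $\beta^*=c_1\beta_0$. Under linearity, Lemma A1 applies.

Conversely, suppose that the fit preserves $\mathcal M$ and that $X$ is not linear over $\mathcal M$. By (A3), $\kappa=0$ for every baseline. By (A1),
$$s_0(u,v)=\int_{-\infty}^{t_1}K(t)\{f(t+u)-e^vS(t+u)h(t)\}\,dt,$$
which is linear in $K$.

By Condition 4, as $H$ varies, $t_1$ takes every real value, and $K$ ranges over all continuous functions on $(-\infty,t_1]$ that decrease strictly from 1 to $\pi$. Call such a $K$ *admissible* if it also has a continuous negative derivative. A test function will mean a smooth function with compact support in $(-\infty,t_1)$. Adding a sufficiently small multiple of a test function preserves admissibility.

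For real $\alpha$, define the linear functionals
$$L_\alpha(K)=(\partial_u+\alpha\partial_v)s_0,\qquad \kappa_\alpha(K)=(\partial_u+\alpha\partial_v)^ks_0,$$
with derivatives at the origin. For admissible $K$, the equation $L_\alpha(K)=0$ has a unique root $\alpha(K)$, and we have shown that $\kappa_{\alpha(K)}(K)=0$. For a test function $\phi$,
$$L_\alpha(\phi)=\int\phi\,S\,(h'-\alpha h)\,dt,\qquad \kappa_\alpha(\phi)=\int\phi\,\{f^{(k)}-h\,(d/dt+\alpha)^kS\}\,dt.$$

Suppose that $h'/h$ is not constant, and take $t_1$ so large that it is not constant on $(-\infty,t_1)$. Fix an admissible $K_0$. There is a test function $\phi_0$ with $L_{\alpha(K_0)}(\phi_0)\ne0$. As $\varepsilon$ varies near zero, $\alpha(K_0+\varepsilon\phi_0)$ therefore covers an open interval $I$.

Let $\alpha\in I$, and let $K$ be admissible with $\alpha(K)=\alpha$. If $L_\alpha(\phi)=0$, then $K+\varepsilon\phi$ is admissible for small $\varepsilon$ and has the same root, so $\kappa_\alpha(\phi)=0$. Hence $\kappa_\alpha=\lambda(\alpha)L_\alpha$ on test functions, for some number $\lambda(\alpha)$. Equating the kernels and dividing by $-f=-hS$ gives
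$$\frac{(d/dt+\alpha)^kS(t)}{S(t)}-\frac{f^{(k)}(t)}{f(t)}=\lambda(\alpha)\Big\{\alpha-\frac{h'(t)}{h(t)}\Big\}\qquad(t<t_1,\ \alpha\in I). \tag{A11}$$

The left side is a monic polynomial of degree $k$ in $\alpha$. Because $k\ge2$, its coefficient of $\alpha^{k-1}$ is $-kh(t)$. Thus $\lambda$ is a rational function whose only possible pole is $h'(t)/h(t)$. This ratio takes at least two values, so $\lambda$ has no pole, and
$$\lambda(\alpha)=\alpha^{k-1}+\lambda_1\alpha^{k-2}+\cdots.$$
Comparing coefficients of $\alpha^{k-1}$ in (A11) yields
$$h'=h(kh+\lambda_1).$$
Since $t_1$ may be arbitrarily large, this equation holds on $\mathbb R$.

A solution of an autonomous scalar equation is monotone. The function $h$ is positive, and it is integrable at $-\infty$ because $S(-\infty)=1$. So $h$ increases from zero, which requires $\lambda_1\ge0$. Then $(1/h)'\le-k$ on $\mathbb R$, which is impossible for a positive function.

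Hence $h'/h$ is constant. Integrability at $-\infty$ makes the constant positive, and (2) follows. The statements corresponding to the two corollaries are deduced exactly as before. $\square$

### *Proof of Theorem 3*

Because $X$ is bounded, the score equations are real analytic in all the parameters. The Hessians are nonsingular, so by the implicit function theorem each least false parameter is real analytic in $(a,\beta_0)$. A real analytic function on a Euclidean space is either identically zero or nonzero almost everywhere. It therefore suffices to find one parameter value for each assertion.

(i) Theorem 1 gives a parameter value and a residual $Z$ with $E(Z\beta^{*T}X)\ne0$.

(ii) For $j\in\mathcal A$, use $\beta^*_\varepsilon=\varepsilon\alpha\beta+o(\varepsilon)$; the proof of this expansion did not use the failure of linearity.

For $j\notin\mathcal A$, $Z_j$ is a residual for $\mathcal M_{\mathcal A}$, and $\beta_j^*=E(Z_j\beta^{*T}X)$. The moment assumption gives $k=2$ and a vector $\beta\in\mathcal M_{\mathcal A}$ with $E\{Z_j(\beta^TX)^2\}\ne0$. Moreover $\kappa=G'(a)^2\delta\{G(a)\}$, which is nonzero for some $a$. Now apply (A3).

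(iii) The first assertion is Lemma A1(i). For the second, let $\mathcal M$ be spanned by $\beta$, put $U=\beta^TX$, and choose a residual $Z$ with $E(ZU^k)\ne0$. For either fit, Lemma A2 gives
$$\frac{E(Z\beta_\varepsilon^{*T}X)}{E(U\beta_\varepsilon^{*T}X)}=\frac{\kappa}{\partial_us_0}\,\frac{E(ZU^k)}{k!\,E(U^2)}\,\varepsilon^{k-1}+o(\varepsilon^{k-1}).$$
Proportional vectors give the same left side. Proportionality is the vanishing of $2\times2$ minors, which are analytic in $(a,c)$. So it is enough to find an $a$ at which $\kappa/\partial_us_0$ differs between the fits.

Write $y=G(a)=F(\theta)$. Then $\alpha=G'(a)/F'(\theta)$, and Leibniz's rule gives
$$\frac{\kappa}{\partial_us_0}=G'(a)^{k-1}\sum_{l=2}^k\binom kl\{P_l^G(y)-P_l^F(y)\}\frac{w^{(k-l)}(\theta)}{w(\theta)F'(\theta)^{k-l}}. \tag{A12}$$

For least squares and the logistic or Poisson fit, $w=1$. The two values of (A12) differ by $G'(a)^{k-1}P_k^\mu(y)$, which vanishes for only finitely many $a$.

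For $F=g_r$, both $F$ and $w$ are convergent power series in $e^\theta$ near $\theta=-\infty$, with
$$F=e^\theta-\tfrac12(1+r)e^{2\theta}+\cdots,\qquad w=1+O(e^\theta).$$
Hence, as $a\to-\infty$,
$$y^{l-1}P_l^F(y)=1-\tfrac12(1+r)(2^l-l-1)y+O(y^2),\qquad \frac{y^iw^{(i)}}{wF'^{\,i}}=O(y)\quad(i\ge1).$$
By (3), $y^{l-1}P_l^G(y)\to1$. After multiplication by $\{y/G'(a)\}^{k-1}$, the terms of (A12) with $l<k$ are therefore $o(y)$, and the whole expression equals
$$y^{k-1}P_k^G(y)-1+\tfrac12(1+r)(2^k-k-1)y+o(y).$$
Since $2^k-k-1>0$, different values of $r$ give different values of (A12) for all sufficiently negative $a$. $\square$

## REFERENCES

BRILLINGER, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pp. 97–114. Belmont, California: Wadsworth.

BÜHLMANN, P. & VAN DE GEER, S. (2015). High-dimensional inference in misspecified linear models. *Electron. J. Statist.* **9**, 1449–73.

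DUAN, N. & LI, K.-C. (1991). A bias bound for least squares linear regression. *Statist. Sinica* **1**, 127–36.

EATON, M. L. (1986). A characterization of spherical distributions. *J. Mult. Anal.* **20**, 272–6.

GAIL, M. H., WIEAND, S. & PIANTADOSI, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71**, 431–44.

HAUSMAN, J. A. (1978). Specification tests in econometrics. *Econometrica* **46**, 1251–71.

HOUGAARD, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* **73**, 387–96.

KONG, S., YU, Z., ZHANG, X. & CHENG, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535.

KOSOROK, M. R., LEE, B. L. & FINE, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.* **32**, 1448–91.

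KUBKOWSKI, M. & MIELNICZUK, J. (2017). Active sets of predictors for misspecified logistic regression. *Statistics* **51**, 1023–45.

KUBKOWSKI, M. & MIELNICZUK, J. (2019). Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors. arXiv:1906.04175.

LI, K.-C. & DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–52.

LIN, D. Y. & WEI, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Am. Statist. Assoc.* **84**, 1074–8.

LU, W., GOLDBERG, Y. & FINE, J. P. (2012). On the robustness of the adaptive lasso to model misspecification. *Biometrika* **99**, 717–31.

RUUD, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica* **51**, 225–8.

SOLOMON, P. J. (1984). Effect of misspecification of regression models in the analysis of survival data. *Biometrika* **71**, 291–8.

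STRUTHERS, C. A. & KALBFLEISCH, J. D. (1986). Misspecified proportional hazard models. *Biometrika* **73**, 363–9.

WHITE, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1–25.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.
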